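# Robust Estimators for Moment Condition Models Calibrated on a Small Trusted Sample

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust Z-estimators for moment condition models truncate the estimating function by the multidimensional Huber function and restore consistency through a shift vector. This shift depends on the unknown uncontaminated law. We ask how many verified observations are needed to learn it. We consider $m$ trusted observations and $n$ observations from a gross-error neighbourhood of known radius $\varepsilon$, under a known bound on the moments of order $q\ge2$ in every direction. For a $d$-dimensional mean, at a fixed confidence level and with $m$ at least a constant multiple of $d$, the minimax error is shown to be of order

$$\sqrt{d/(m+n)}+\min\{\varepsilon^{1-1/q},\ \varepsilon^{1-2/q}(d/m)^{1/q},\ \sqrt{d/m}\}.$$

Thus, for $q>2$, large $n$ and $d/\varepsilon\ll m\ll d/\varepsilon^2$, the two samples together give a smaller order of error than either of them alone. For $2\le q\le4$ and $m\ge16d/\varepsilon$, we attain this rate in polynomial time, without logarithmic factors, by applying the Huber function on a decreasing sequence of subspaces. A one-step construction extends the upper bounds to smooth overidentified models for which a pilot estimator is available.

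**Keywords:** moment condition models; Huber function; trusted data; minimax rates; robustness

## 1. Introduction

A moment condition model specifies a parameter $\theta_0\in\Theta\subset\mathbb R^d$ of an unknown law $P_0$ through the equation

$$\int g(x,\theta_0)\,dP_0(x)=0, \tag{1}$$

where $g$ takes values in $\mathbb R^l$, $l\ge d$. The usual estimators of $\theta_0$ are the generalized method of moments (GMM) [1], empirical likelihood and its generalizations [2,3], and the minimum empirical divergence estimators [4]. Their influence functions are linear in $g$, and so are unbounded in general.

Toma [5] proposed robust versions of the minimum empirical divergence estimators, obtained by passing the gradient of the dual criterion through the multidimensional Huber function. Truncation moves the root of the estimating equation, and a shift vector is introduced to move it back. This shift solves an integral equation under $P_0$, and the implementation is left open in [5]. In [6,7], the corresponding shift is computed under a parametric reference model, which (1) does not supply. Some outside information about $P_0$ is therefore needed. The simplest kind is a sample whose observations have been verified, for instance by an audit. This leads to our question: *how many trusted observations are needed to calibrate the shift, and what accuracy do they buy?*

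Suppose that $m$ observations are trusted, that $n$ others are contaminated at rate $\varepsilon$, and that the moments of order $q\geq 2$ obey a known bound in every direction. We obtain three main results.

- For a mean in $\mathbb R^d$ and $m\ge60(d+\log(1/\alpha))$, we determine the minimax error at confidence level $1-\alpha$, up to constants depending on $q$ (Proposition 1). At a fixed level, trusted data begin to reduce the contamination error at $m\asymp d/\varepsilon$. From there until $m\asymp d/\varepsilon^2$, that error has the order $\varepsilon^{1-2/q}(d/m)^{1/q}$.
- For $2\le q\le4$ and $m\ge16d/\varepsilon$, the minimax order is attained by an explicit estimator that needs $O((m+n)d^2)$ operations and at most $1+\log_2d$ eigendecompositions (Proposition 3).
- Given a pilot estimator, the upper bounds carry over to smooth overidentified models, with a second-order remainder (Proposition 4).

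Without trusted data, the optimal contamination error is $\varepsilon^{1-1/q}$; see [8–10]. To our knowledge, the best dimension-free error attained in polynomial time under moment bounds alone is $\sqrt\varepsilon$, both for means [10,11] and for GMM [12]. Better rates are known under additional structure, such as moment bounds with sum-of-squares certificates [13]. For adversarial corruption, Hopkins and Li [14] gave complexity-theoretic evidence that $\sqrt\varepsilon$ is hard to improve, even with bounded fourth moments. In the gross-error model with $q=4$ and large $n$, our estimator has error $O(\sqrt\varepsilon\,(d/m)^{1/4})$ whenever $m\ge16d$. A large multiple of $d$ trusted observations is therefore enough to pass below $\sqrt\varepsilon$, without any certificate.

Trusted observations appear in the semi-verified model of Charikar, Steinhardt and Valiant [15], where a few of them select one candidate from a list. The closest work is that of Chaudhuri, Li and Courtade [16], who allow each observation its own corruption rate. They obtain minimax rates for bounded laws and univariate normal laws, and nearly matching bounds in other Gaussian models. Our middle regime is caused by heavy tails, and it disappears as $q\to\infty$.

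Several of our tools are known. Correcting a large biased sample by a small valid one is familiar from measurement error models [17] and prediction-powered inference [18]. Repeated halving of the dimension is due to Lai, Rao and Vempala [19]. Eigenvectors of a difference of covariance matrices are used in contrastive principal component analysis [20]. For $d=1$, the rate can be viewed as a modulus of continuity in the sense of Donoho and Liu [21].

Section 2 formulates the calibration problem. Section 3 defines the estimators and states their properties. Section 4 concludes, and the proofs are given in Appendix A.

## 2. The Calibration Problem

### 2.1. The Huber Function and the Shift Vector

We write $Pf=\int f\,dP$, and $\|\cdot\|$ for the Euclidean norm and the operator norm. For $c>0$, the multidimensional Huber function is

$$H_c(z)=z\,\min(1,c/\|z\|),\qquad H_c(0)=0.$$

The estimating function of [5] has the form $H_c(A[z-\tau])$. Here $z$ is the gradient of the dual criterion, which equals $(0,-g^\top)^\top$ at the true parameter. The scale matrix $A$ and the shift $\tau$ are chosen so that this function has mean zero and identity covariance under $P_0$; see Equations (27)–(29) of [5].

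We place the shift outside the truncation, which makes it linear in the law. For an integrable vector function $z$ and $\psi=H_c(z)$,

$$Pz=P\psi-\tau,\qquad \tau:=P(\psi-z). \tag{2}$$

If $Pz=0$, then $\tau$ is exactly the correction that gives $\psi-\tau$ mean zero. If both terms of (2) are estimated from the same sample, we get back the sample mean of $z$, and robustness is lost. However, $\psi-z$ vanishes on the ball of radius $c$, so for large $c$ it has a small variance. The shift can thus be estimated accurately from a trusted sample that is too small to estimate $Pz$ itself.

### 2.2. Trusted and Contaminated Samples

Fix $q\ge2$ and $0<\varepsilon\le1$. We observe two independent i.i.d. samples,

$$Y_1,\dots,Y_m\sim P,\qquad X_1,\dots,X_n\sim R=(1-\varepsilon)P+\varepsilon Q, \tag{3}$$

where $Q$ is an arbitrary unknown law. Smaller contamination rates are covered, since $Q$ may contain a part of $P$. The numbers $q$ and $\varepsilon$ are known.

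We first treat the moment function $g(x,\theta)=x-\theta$, to which general models are reduced in Section 3.3. Let $\mathcal P_q$ be the set of laws $P$ on $\mathbb R^d$ whose mean $\mu=\mu(P)$ satisfies

$$P|v^\top(x-\mu)|^q\le1\quad\text{for all unit vectors }v. \tag{4}$$

No other assumption is made on the covariance matrix. The minimax error $\mathcal R_\alpha$ is the infimum of the numbers $\Delta$ for which some estimator, possibly randomized, satisfies

$$\sup_{P\in\mathcal P_q,\ Q}\Pr(\|\hat\mu-\mu\|>\Delta)\le\alpha.$$

Define

$$b(\eta)=\min\{\varepsilon^{1-1/q},\ \varepsilon^{1-2/q}\eta^{1/q},\ \eta^{1/2}\},\qquad r(k)=\sqrt{\frac{k}{m+n}}+b\Big(\frac km\Big). \tag{5}$$

The minimum is attained by the first term when $\eta\ge\varepsilon$, by the second when $\varepsilon^2\le\eta\le\varepsilon$, and by the third when $\eta\le\varepsilon^2$. Throughout, $C$ denotes an absolute constant, and $c_q,C_q$ denote positive constants depending only on $q$. Their values may change from line to line.

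## 3. Robust Estimators Calibrated on a Trusted Sample

### 3.1. Definitions of the Estimators

Let $\mu_0$ be the mean of the first $\lfloor m/2\rfloor$ trusted observations. It serves only as a centre for the truncation.

The first estimator is the empirical version of (2). Let $P'$ be the empirical measure of the remaining trusted observations and $R_n$ that of the contaminated sample. With $z(x)=x-\mu_0$ and $\psi=H_c(z)$, set

$$\hat\mu^c=\mu_0+R_n\psi-P'(\psi-z). \tag{6}$$

In high dimension the radius $c$ must be of order at least $\sqrt d$, and outliers can then displace (6) by $\varepsilon c$. They cannot do so in many directions at once. Our second estimator locates the dangerous directions by comparing the two samples, and truncates again there with a smaller radius.

Assume $m\ge16d$. If $n<m$, let $\hat\mu^*$ be the mean of the trusted sample. Otherwise, for $0\le j\le\lfloor\log_2d\rfloor$, put

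$$d_j=\lfloor2^{-j}d\rfloor,\quad m_j=\Big\lfloor\frac{2^{-j/2}m}{8}\Big\rfloor,\quad n_j=\Big\lfloor\frac{2^{-j/2}n}{8}\Big\rfloor,\quad s_j=\Big(\frac{d_j}{m_j\varepsilon^2}\Big)^{1/q}. \tag{7}$$

Since $\sum_j2^{-j/2}<4$, we can form disjoint batches of $m_j$ trusted observations, not used in $\mu_0$, and disjoint batches of $n_j$ contaminated observations. Let $P^{(j)}$ and $R^{(j)}$ be their empirical measures.

Start with $E_0=\mathbb R^d$. At stage $j$, the subspace $E_j$ has dimension $d_j$, and $z_j(x)$ is the orthogonal projection of $x-\mu_0$ on $E_j$.

1. If $s_j<1$, set $u_j=P^{(j)}z_j$ and stop.
2. Otherwise, let $\psi_j=H_{c_j}(z_j)$ with $c_j=s_j\sqrt{d_j}$, and form the symmetric operator on $E_j$
$$\hat D_j=R^{(j)}\psi_j\psi_j^\top-(1-\varepsilon)P^{(j)}\psi_j\psi_j^\top. \tag{8}$$
3. Let $F_j$ be spanned by $\lceil d_j/2\rceil$ orthonormal eigenvectors of $\hat D_j$ whose eigenvalues are smallest in absolute value, ties being broken by a fixed measurable rule. With $\Pi_j$ the orthogonal projection on $F_j$, set
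$$u_j=\Pi_j\big[R^{(j)}\psi_j-P^{(j)}(\psi_j-z_j)\big]. \tag{9}$$
4. Let $E_{j+1}$ be the orthogonal complement of $F_j$ in $E_j$. Continue unless $E_{j+1}=\{0\}$.

The estimator is

$$\hat\mu^*=\mu_0+\sum_ju_j. \tag{10}$$

In both (6) and (10), the contaminated observations enter only through bounded functions. Both estimators are also Fisher-consistent without a reference model: replacing all the empirical measures by one law $P$ returns $\mu(P)$.

### 3.2. Rates of Convergence

The first result holds for all estimators. Its lower bound therefore applies to any method of estimating the pair $(A,\tau)$ of [5].

**Proposition 1.** *Let $q\ge2$, $0<\varepsilon\le1$, $0<\alpha\le1/8$ and $k=d+\log(1/\alpha)$. If $m\ge60k$, then for every $n\ge0$,*

$$c_q\,r(k)\le\mathcal R_\alpha\le C_q\,r(k).$$

*The lower bound requires only $m\geq 1$ and $m+n\ge k$.*

At a fixed confidence level and for large $n$, there are three regimes.

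| Trusted sample size | Order of the minimax error | Data needed |
|---|---|---|
| $d\lesssim m\lesssim d/\varepsilon$ | $\varepsilon^{1-1/q}$ | no gain in order from trusted data |
| $d/\varepsilon\lesssim m\lesssim d/\varepsilon^2$ | $\varepsilon^{1-2/q}(d/m)^{1/q}$ | both samples |
| $m\gtrsim d/\varepsilon^2$ | $\sqrt{d/m}$ | trusted sample alone |

For example, take $q=4$, $m\asymp d\varepsilon^{-3/2}$ and $n\gtrsim d\varepsilon^{-7/4}$. Each sample alone allows an error of order $\varepsilon^{3/4}$ and no better. Together they give $\varepsilon^{7/8}$.

The estimator used for the upper bound in Proposition 1 examines exponentially many directions. For fixed $d$, the simple estimator (6) already has the optimal order in the middle regime.

**Proposition 2.** *Let $q\ge2$, $n\ge m\ge\max(2d,1/\varepsilon)$ and $c=\sqrt d\,(m\varepsilon^2)^{-1/q}$. For all $P\in\mathcal P_q$ and all $Q$,*

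$$\mathrm E\|\hat\mu^c-\mu\|^2\le C_q\Big(\frac dn+d\,\varepsilon^{2-4/q}m^{-2/q}\Big).$$

The last term contains the factor $d$, where (5) calls for $d^{2/q}$. The estimator (10) removes this loss.

**Proposition 3.** *Let $2\le q\le4$ and $m\ge16\,d\,\varepsilon^{q/2-2}$. For every $n\ge0$, all $P\in\mathcal P_q$ and all $Q$,*

$$\mathrm E\|\hat\mu^*-\mu\|^2\le C\Big(\frac d{m+n}+\min\Big\{\varepsilon^{2-4/q}\Big(\frac dm\Big)^{2/q},\ \frac dm\Big\}\Big). \tag{11}$$

*In particular, if $m\ge16d/\varepsilon$, then $\hat\mu^*$ attains the minimax mean squared error, which has the order $r(d)^2$. Its computation takes $O((m+n)d^2)$ arithmetic operations and one eigendecomposition of order $d_j$ at each stage.*

Thus, for $2\le q\le4$, the statistical optimum is attainable in polynomial time throughout the range in which trusted data improve the rate.

**Remark 1.** The matrix (8) is an unbiased estimator of the positive semidefinite matrix $\varepsilon Q\psi_j\psi_j^\top$, whose trace is at most $\varepsilon s_j^2d_j$. In half of the directions, the outliers therefore add a second moment of at most $2\varepsilon s_j^2$, and move the mean by $O(\varepsilon s_j)$.

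Two features of the proof avoid logarithmic factors. First, the estimation error of (8) is controlled only in Frobenius norm and on one fixed vector, never in operator norm. Second, the batch sizes decrease more slowly than the dimensions, so the errors of the stages form a geometric series.

### 3.3. General Moment Condition Models

We return to (1), with samples as in (3) and $P=P_0$. A separate part of the trusted data is reserved for a pilot estimator $\tilde\theta$ and a $d\times l$ matrix $\tilde K$.

**Assumption 1.**

(a) There are a set $U\ni\theta_0$, an $l\times d$ matrix $G$ and constants $L,\sigma$ such that, for all $\theta\in U$ and all unit vectors $v\in\mathbb R^l$,

$$\|P_0g(\cdot,\theta)-G(\theta-\theta_0)\|\le L\|\theta-\theta_0\|^2,\qquad P_0\big|v^\top[g(\cdot,\theta)-P_0g(\cdot,\theta)]\big|^q\le\sigma^q.$$

(b) The pair $(\tilde\theta,\tilde K)$ is independent of the samples (3). With probability at least $1-\alpha_0$,

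$$\tilde\theta\in U,\qquad\|\tilde\theta-\theta_0\|\le w,\qquad\|\tilde KG-I_d\|\le w,\qquad\|\tilde K\|\le\kappa.$$

The positive bounds $\sigma$ and $\kappa$ are known.

Transform both samples by $W(x)=\tilde Kg(x,\tilde\theta)/(\kappa\sigma)\in\mathbb R^d$. Compute an estimator $\hat\mu$ of the mean from the transformed data, and define

$$\hat\theta=\tilde\theta-\kappa\sigma\hat\mu. \tag{12}$$

**Proposition 4.** *Suppose that Assumption 1 holds and $0<\alpha\le1/8$. For every $Q$, each of the following bounds holds with probability at least $1-\alpha_0-\alpha$.*

*(a) If $q\ge2$, $m\ge60(d+\log(1/\alpha))$ and $\hat\mu$ is the estimator constructed in the proof of Proposition 1, then*

$$\|\hat\theta-\theta_0\|\le C_q\,\kappa\sigma\,r\big(d+\log(1/\alpha)\big)+(1+\kappa L)w^2.$$

*(b) If $2\le q\le4$, $m\ge16d/\varepsilon$ and $\hat\mu=\hat\mu^*$, then*

$$\|\hat\theta-\theta_0\|\le C\alpha^{-1/2}\kappa\sigma\,r(d)+(1+\kappa L)w^2.$$

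A natural pilot is a minimum empirical divergence estimator computed from $m$ further trusted observations, together with

$$\tilde K=(\tilde G^\top\tilde\Omega^{-1}\tilde G)^{-1}\tilde G^\top\tilde\Omega^{-1}.$$

Here $\tilde G$ and $\tilde\Omega$ are the sample means of $\partial g/\partial\theta$ and $gg^\top$ at $\tilde\theta$. Then $-\tilde Kg$ is the estimated influence function of the minimum empirical divergence estimators; see Equation (25) of [5].

Consider a fixed model in which $\tilde\theta$ and $\tilde G$ are $\sqrt m$-consistent, $G$ has full rank, and $\tilde\Omega$ has a nonsingular limit. Since $\tilde KG-I_d=\tilde K(G-\tilde G)$, we may take $w^2=O(1/m)$ for each $\alpha_0$. For $m\ge d/\varepsilon$ we have $d/m\le r(d)$, so the remainder does not change the rate.

**Remark 2.** The order of the leading term cannot be improved over the class of models satisfying Assumption 1. Take $g(x,\theta)=(x'-\theta,x'')$, where $x'\in\mathbb R^d$ and $x''\in\mathbb R^{l-d}$ is an independent centred normal vector. Then $x''$ only provides randomization, and the lower bound of Proposition 1 applies. Particular models may allow faster rates.

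## 4. Conclusions

We determined the value of a trusted sample for calibrating Huber-type estimators under a bound on the moments of order $q$. For a mean, about $d/\varepsilon$ verified observations are needed before the minimax order improves. Up to about $d/\varepsilon^2$ of them, the optimal order is reached by using the large sample for the truncated part of the estimating function and the trusted sample for the shift. For $2\le q\le4$, a recursive use of the Huber function achieves this in polynomial time.

Some questions remain open. For $q>4$, the estimator (10), run with $q=4$, still satisfies its bound, but we do not know whether the faster rate of Proposition 1 can be attained in time polynomial in $d$. Proposition 3 bounds the mean squared error and gives no exponential deviation inequality. Its proof also uses the additive form of the contamination in (3). Finally, all our estimators require $q$, $\varepsilon$ and the moment bound to be known.

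## Appendix A

We begin with some elementary bounds. Let $z$ take values in a Euclidean space of dimension $d'$, with $P|v^\top z|^q\le\rho^q$ for all unit vectors $v$, where $\rho\ge1$. Let $\psi=H_c(z)$ with $c=s\sqrt{d'}$. Minkowski's inequality in $L^{q/2}$ gives $P\|z\|^q\le d'^{\,q/2}\rho^q$. Since $\|\psi-z\|=(\|z\|-c)_+$,

$$P\|\psi-z\|^2\le c^{2-q}P\|z\|^q\le\rho^qd's^{2-q}. \tag{A1}$$

Since $\psi$ is a multiple of $z$ by a factor in $[0,1]$, and $\|\psi\|\le c$,

$$\|P\psi\|\le\rho,\qquad R\|\psi\|^2\le d'(\rho^2+\varepsilon s^2). \tag{A2}$$

If $P\in\mathcal P_q$ and $z$ is an orthogonal projection of $x-\mu_0$, then conditionally on $\mu_0$ we may take $\rho=1+\|\mu_0-\mu\|$. By the Marcinkiewicz–Zygmund inequality, each coordinate of $\mu_0-\mu$ has $L^q$ norm at most $C_q\lfloor m/2\rfloor^{-1/2}$. Another application of Minkowski's inequality yields

$$\mathrm E\rho^q\le C_q\qquad\text{for }m\ge2d. \tag{A3}$$

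This constant is bounded uniformly over $2\le q\le4$.

**Proof of Proposition 1.** Put $\eta=k/m$.

*Upper bound.* We use medians of means over a net of directions, as in [22]. Given $\nu\ge B$ i.i.d. real variables with variance at most $V$, form $B$ blocks of size $\lfloor\nu/B\rfloor$ and take a median of the block means. By the inequalities of Chebyshev and Hoeffding, its error is at most $\sqrt{8VB/\nu}$ with probability at least $1-e^{-B/8}$.

Take $B=\lceil24k\rceil$, which is at most $\lfloor m/2\rfloor$. Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^d$ points. We use at most three medians of means for each $v\in\mathcal N$, so the total probability of failure is at most $3\cdot5^de^{-3k}\le\alpha$.

Let $a_v$ be the median of means of $v^\top Y_i$ over the first half of the trusted sample. Outside the failure event, $|a_v-v^\top\mu|\le C\sqrt\eta$. If $n<m$ or $\eta\le\varepsilon^2$, then $\sqrt\eta\le\sqrt2\,r(k)$, and we set $\hat\mu_v=a_v$.

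Otherwise, put

$$s=\big(\min(\eta,\varepsilon)/\varepsilon^2\big)^{1/q}.$$

Then $s\ge1$, $\varepsilon s^2\le\varepsilon s^q\le1$ and $\varepsilon s=b(\eta)$. Condition on the first half of the trusted sample, and let $z=v^\top x-a_v$ and $\psi=H_s(z)$. The bounds (A1) and (A2) hold with $d'=1$ and $\rho\le C$, and

$$v^\top\mu=a_v+P\psi-P(\psi-z).$$

Estimate $P\psi$ by the median of means of $\psi(X_i)$. We have $|R\psi-P\psi|\le2\varepsilon s$ and $R\psi^2\le C$, so the error is at most $2\varepsilon s+C\sqrt{k/n}$.

For $P(\psi-z)$ there are two cases.

- If $\eta\le\varepsilon$, use the median of means over the second half of the trusted sample. By (A1), the error is at most $C_q\sqrt{\eta s^{2-q}}=C_q\varepsilon s$.
- If $\eta>\varepsilon$, use the estimate $0$. The error is at most $\rho^qs^{1-q}=\rho^q\varepsilon s$.

In every case we obtain $\hat\mu_v$ with $|\hat\mu_v-v^\top\mu|\le C_qr(k)$ for all $v\in\mathcal N$. Let $\hat\mu$ be the point of least norm minimizing $u\mapsto\max_{v\in\mathcal N}|v^\top u-\hat\mu_v|$. Then

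$$\|\hat\mu-\mu\|\le2\max_{v\in\mathcal N}|v^\top(\hat\mu-\mu)|\le4C_qr(k).$$

*Lower bound.* Fix $0<p\le1$ and $0<a\le1/2$. Let $\gamma_q$ be the $L^q$ norm of a standard normal variable. Let $\Gamma$ be the centred normal law on $\mathbb R^d$ with covariance $\zeta^2I_d$, where $\zeta=p^{-1/q}/(2\gamma_q)$. For a unit vector $v$, define

$$P_v=(1-p)\delta_0+p\,\big(1+a\,\mathrm{sign}(v^\top x)\big)\Gamma,\qquad P_*=(1-p)\delta_0+p\,\Gamma.$$

By symmetry, $P_v|u^\top x|^q=2^{-q}$ for every unit vector $u$, and hence $P_v\in\mathcal P_q$. Its mean is $\Delta v$, where

$$\Delta=\sqrt{2/\pi}\,ap\zeta=c_q\,a\,p^{1-1/q}.$$

The Kullback–Leibler divergences satisfy

$$KL(P_v,P_*)\le a^2p,\qquad KL(P_v,P_{-v})=ap\log\frac{1+a}{1-a}\le4a^2p. \tag{A4}$$

We use two choices of contamination.

1. With $Q=P_v$, the data are $\nu=m+n$ observations from $P_v$.
2. Suppose $ap\le\varepsilon$, and let
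$$R=\frac{(1-p)\delta_0+p(1+a)\Gamma}{1+ap}.$$
Then $(1-\varepsilon)P_v\le(1-\varepsilon)(1+ap)R\le R$. Thus $R=(1-\varepsilon)P_v+\varepsilon Q_v$ for some law $Q_v$. The law of the contaminated sample does not depend on $v$, and only $\nu=m$ observations are informative.

We claim that, under either choice,

$$\nu a^2p\le k/400\quad\Longrightarrow\quad\mathcal R_\alpha\ge\Delta/2. \tag{A5}$$

Suppose first that $d\ge\log(1/\alpha)$, so that $\nu a^2p\le d/200$. Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$. For an estimator $\hat\mu$, let $\hat v=\hat\mu/\|\hat\mu\|$, with an arbitrary unit value when $\hat\mu=0$.

Let $\mathbb P$ be the joint law of $v$ and the data. Let $\mathbb Q$ be the law obtained when the informative observations are drawn from $P_*$ instead. By (A4), $KL(\mathbb P,\mathbb Q)\le d/200$. Under $\mathbb Q$, the vector $\hat v$ is independent of $v$, so $\log\mathrm E_{\mathbb Q}e^{t\hat v^\top v}\le t^2/(2d)$. The Donsker–Varadhan inequality

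$$\mathrm E_{\mathbb P}f\le KL(\mathbb P,\mathbb Q)+\log\mathrm E_{\mathbb Q}e^f,$$

applied to $f=(d/10)\hat v^\top v$, gives $\mathrm E_{\mathbb P}\hat v^\top v\le1/10$. On the event $\|\hat\mu-\Delta v\|<\Delta/2$ we have $\hat v^\top v>\sqrt3/2$, while $\hat v^\top v\ge-1$ always. This event therefore has probability less than $0.6$, which proves (A5) in this case.

Suppose next that $d<\log(1/\alpha)$. By (A4), the divergence between the laws of the data under $v$ and under $-v$ is at most $\log(1/\alpha)/50$. The Bretagnolle–Huber inequality ([23], Lemma 2.6) shows that any test between two laws with divergence $K$ has a maximal error probability of at least $e^{-K}/4$. Here this is at least $\alpha^{1/50}/4>\alpha$. The two means are at distance $2\Delta$, and (A5) follows.

It remains to choose $a$ and $p$. Under the first choice of contamination, take $p=1$ and $a=\sqrt{k/(m+n)}/20$. This gives $\mathcal R_\alpha\ge c_q\sqrt{k/(m+n)}$.

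Under the second, take $a=a_0/20$, where

$$(a_0,p)=\begin{cases}(1,\ \varepsilon)&\text{if }\eta\ge\varepsilon,\\ (\eta/\varepsilon,\ \varepsilon^2/\eta)&\text{if }\varepsilon^2\le\eta<\varepsilon,\\ (\sqrt\eta,\ 1)&\text{if }\eta<\varepsilon^2.\end{cases}$$

In each case $a_0\le1$, $a_0p\le\varepsilon$, $a_0^2p\le\eta$ and $a_0p^{1-1/q}=b(\eta)$. Hence $\mathcal R_\alpha\ge c_qb(\eta)$. The two lower bounds together prove the result. $\square$

**Proof of Proposition 2.** Condition on $\mu_0$, and write $c=s\sqrt d$, so that $s^{-q}=m\varepsilon^2$. The bias of $\hat\mu^c$ is $\varepsilon(Q\psi-P\psi)$, whose norm is at most $2\varepsilon c$. By (A1) and (A2), the conditional mean squared error is at most

$$4d\varepsilon^2s^2+\frac{d(\rho^2+\varepsilon s^2)}n+\frac{2\rho^qd\,s^{2-q}}m.$$

The last term equals $2\rho^qd\varepsilon^2s^2$. Also, $\varepsilon s^2/n\le\varepsilon^2s^2$, because $n\varepsilon\ge1$. Now use (A3) and $\varepsilon^2s^2=\varepsilon^{2-4/q}m^{-2/q}$. $\square$

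The next lemma analyses one stage of the estimator (10).

**Lemma A1.** *Let $2\le q\le4$, and let $z$, $d'$ and $\rho$ be as at the beginning of this appendix. Let $P'$ and $R'$ be the empirical measures of independent samples from $P$ and $R$, of sizes $m'\le n'$. Suppose that $s=(d'/(m'\varepsilon^2))^{1/q}$ satisfies $1\le s\le\varepsilon^{-1/2}$. With $c=s\sqrt{d'}$ and $\psi=H_c(z)$, put*

$$\tilde u=R'\psi-P'(\psi-z),\qquad\hat D=R'\psi\psi^\top-(1-\varepsilon)P'\psi\psi^\top.$$

*Let $\Pi$ be the orthogonal projection on the span of $\lceil d'/2\rceil$ orthonormal eigenvectors of $\hat D$ whose eigenvalues are smallest in absolute value. Then*

$$\mathrm E\|\Pi(\tilde u-Pz)\|^2\le C\rho^q\big(\varepsilon^2s^2+d'/n'\big).$$

**Proof.** Put

$$\lambda=\varepsilon s^2\le1,\qquad\beta=\varepsilon Q\psi,\qquad D=\varepsilon Q\psi\psi^\top,\qquad N=\hat D-D.$$

Then $\mathrm EN=0$, the matrix $D$ is positive semidefinite, and $\mathrm{tr}\,D\le\varepsilon c^2=\lambda d'$. Note also that $d'/m'=\varepsilon^2s^q$.

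*Step 1: reduction to the bias.* We have $\mathrm E\tilde u-Pz=\beta-\varepsilon P\psi$. By (A2) and $s\ge1$, we have $\|\varepsilon P\psi\|^2\le\rho^q\varepsilon\lambda$. By (A1) and (A2),

$$\mathrm E\|\tilde u-\mathrm E\tilde u\|^2\le\frac{d'(\rho^2+\lambda)}{n'}+\frac{\rho^qd's^{2-q}}{m'}\le\frac{2\rho^qd'}{n'}+\rho^q\varepsilon\lambda.$$

Although $\Pi$ depends on the data, it is a contraction. It therefore suffices to bound $\mathrm E\|\Pi\beta\|^2$.

*Step 2: the noise on a fixed vector.* Let $y$ be deterministic, and put $f=\|\psi\|^2(y^\top\psi)^2$. Since $2\le q\le4$, we have $\|\psi\|^2\le c^{4-q}\|z\|^{q-2}$. Hölder's inequality gives

$$Pf\le c^{4-q}\big(P\|z\|^q\big)^{1-2/q}\big(P|y^\top z|^q\big)^{2/q}\le\rho^qd's^{4-q}\|y\|^2=m'\rho^q\lambda^2\|y\|^2.$$

Moreover, $Rf\le Pf+c^2y^\top Dy$. The samples are independent and $n'\ge m'$, so

$$\mathrm E\|Ny\|^2\le\frac{Rf}{n'}+\frac{Pf}{m'}\le2\rho^q\lambda^2\|y\|^2+\frac{c^2}{n'}\,y^\top Dy. \tag{A6}$$

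Summing over an orthonormal basis bounds the Frobenius norm:

$$\frac1{d'}\,\mathrm E\|N\|_F^2\le2\rho^q\lambda^2+\frac{\lambda c^2}{n'}. \tag{A7}$$

*Step 3: the retained eigenvalues.* Let $\omega=\|\Pi\hat D\|$, the largest absolute value of a retained eigenvalue. At least $d'/2$ eigenvalues of $\hat D$ have absolute value at least $\omega$. The triangle inequality for the nuclear norm gives

$$\omega d'/2\le\mathrm{tr}\,D+\sqrt{d'}\,\|N\|_F.$$

Hence $\omega+\lambda\le3\lambda+2\|N\|_F/\sqrt{d'}$. By (A7),

$$\mathrm E(\omega+\lambda)^2\le34\rho^q\lambda^2+\frac{8\lambda c^2}{n'}. \tag{A8}$$

*Step 4: the retained bias.* Take the deterministic vector $y=(D+\lambda I)^{-1}\beta$. By the Cauchy–Schwarz inequality under $Q$,

$$y^\top Dy+\lambda\|y\|^2=y^\top\beta\le\sqrt{\varepsilon\,y^\top Dy}.$$

It follows that $y^\top Dy\le\varepsilon$ and $\lambda\|y\|^2\le\varepsilon$. Since $\beta=\hat Dy-Ny+\lambda y$,

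$$\|\Pi\beta\|\le(\omega+\lambda)\|y\|+\|Ny\|.$$

Combining this with (A6) and (A8), we obtain

$$\mathrm E\|\Pi\beta\|^2\le72\rho^q\varepsilon\lambda+\frac{18\,\varepsilon c^2}{n'}\le72\rho^q\varepsilon^2s^2+\frac{18\,d'}{n'}.\qquad\square$$

**Proof of Proposition 3.** If $n<m$, the mean squared error is at most $d/m\le2d/(m+n)$, and (11) holds. Assume $n\ge m$, and put $\eta=d/m$.

Since $2^j\le d\le m/16$, the rounding in (7) loses at most a factor $2$. Thus

$$\frac{d_j}{m_j}\le16\cdot2^{-j/2}\eta,\qquad\frac{d_j}{n_j}\le16\cdot2^{-j/2}\frac dn. \tag{A9}$$

The hypothesis on $m$ then gives $s_j\le\varepsilon^{-1/2}$ for all $j$.

If the procedure stops at stage $j$ because $s_j<1$, define $F_j=E_j$ and let $\Pi_j$ be the projection on it. In all cases the subspaces $F_j$ are orthogonal and span $\mathbb R^d$. Hence

$$\|\hat\mu^*-\mu\|^2=\sum_j\|u_j-\Pi_j(\mu-\mu_0)\|^2.$$

Condition on $\mu_0$ and on the batches used before stage $j$. Then $E_j$ is fixed, the batches of stage $j$ are independent samples from $P$ and $R$, and $\Pi_j(\mu-\mu_0)=\Pi_jPz_j$.

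If $s_j\ge1$, Lemma A1 applies with $\rho=1+\|\mu_0-\mu\|$. If $s_j<1$, the conditional expectation of the $j$th term is at most $d_j/m_j=\varepsilon^2s_j^q\le\varepsilon^2s_j^2$. Using (A3), (A9) and $q\le4$, we get

$$\mathrm E\|\hat\mu^*-\mu\|^2\le C\sum_j\Big(\varepsilon^2s_j^2+\frac{d_j}{n_j}\Big)\le C\sum_{j\ge0}\Big(2^{-j/4}\varepsilon^{2-4/q}\eta^{2/q}+2^{-j/2}\frac dn\Big). \tag{A10}$$

If $\eta\ge\varepsilon^2/16$, then $\varepsilon^{2-4/q}\eta^{2/q}\le16\eta$, and (A10) implies (11). If $\eta<\varepsilon^2/16$, then $s_0<1$ and the procedure stops at once. Its mean squared error is then at most $16\eta$, and $\eta$ is the minimum in (11). This proves (11).

Now let $m\ge16d/\varepsilon$. The hypothesis on $m$ is satisfied, and the right side of (11) is at most $Cr(d)^2$. The lower bound of Proposition 1, with $\alpha=1/8$, shows that every estimator has maximal mean squared error at least $c_qr(d)^2$.

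Finally, store an orthonormal basis of each $E_j$. Each observation is used in at most one stage, at a cost of $O(d^2)$ operations. The changes of basis cost $O(\sum_jd\,d_j^2)=O(d^3)$, and $d\le m$. $\square$

**Proof of Proposition 4.** Condition on a value of $(\tilde\theta,\tilde K)$ for which the four properties in Assumption 1(b) hold. The law of $W$ under $P_0$ then belongs to $\mathcal P_q$, and the transformed samples again have the form (3). From (12),

$$\hat\theta-\theta_0=(I_d-\tilde KG)(\tilde\theta-\theta_0)-\tilde K\big[P_0g(\cdot,\tilde\theta)-G(\tilde\theta-\theta_0)\big]-\kappa\sigma(\hat\mu-P_0W).$$

The first two terms have norms at most $w^2$ and $\kappa Lw^2$. For the third, use the upper bound of Proposition 1 in case (a). In case (b), use Proposition 3 and Markov's inequality. $\square$
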